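# Averaged information maximization attains the Bayes limit for linear-nonlinear models with non-Gaussian stimuli

Claude

*Autonomous unpublished manuscript*

## Abstract

This paper asks whether any objective function can improve on mutual information for estimating linear-nonlinear models when the number of spikes $N$ is a constant multiple, larger than one, of the stimulus dimension $D$. Stimuli may have arbitrary correlations of all orders. We assume that their distribution is known, and that each is a signal of bounded mean-square pixel value plus a fixed amount of white Gaussian noise. The neuron has independent spikes, an unknown bounded Lipschitz nonlinearity, and a fixed number of relevant dimensions drawn uniformly from a known set of regular volume.

We first determine the global maximum of the histogram estimate of information, in the limit of large $D$ and fine bins. It equals the logarithm of the Bayesian evidence per spike plus an explicit geometric term. We then average $m$ maximally informative models, fitted to nested subsets of the spikes with increasingly fine bins and lightly smoothed. For any small fixed $\varepsilon$, the mean-square error of the predicted firing rate exceeds by at most $O(1/\ln m)$ that of the best estimator that knows the nonlinearity and has $(1-\varepsilon)N$ spikes. A similar bound holds for the relevant dimension of a model simple cell. The results concern global maxima, and we make no claim about the cost of finding them.

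## 1 Introduction

In the linear-nonlinear model, a neuron responds to a stimulus $s\in\mathbb R^D$ through a few of its components:

$$P(\text{spike}\,|\,s)=P(\text{spike})\,g(V^Ts).\tag{1}$$

The $K$ columns of $V$ are the relevant dimensions, and $g$ is unknown. Natural stimuli are far from Gaussian, which biases the spike-triggered average. One therefore searches for the projection that best separates the spike-triggered stimuli from the whole ensemble, as measured by a divergence between two histograms [2, 3].

Sharpee [1] compared the Rényi divergences for this purpose. With $D$ fixed and $N\to\infty$, she found the smallest error for order one, which is mutual information. Her simulations addressed the range $0.1\lesssim D/N\lesssim1$, where that expansion need not hold. Information maximization, averaged over four jackknife fits, still performed well there. She left open whether some other merit function could do better.

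Later work gives reasons to expect that one could. Maximizing information is the same as maximizing the likelihood of a Poisson model, and it overfits when there are many bins [4] (see also [5]). When $D/N$ does not vanish, maximum likelihood is generally not the best objective [6, 7]. Optimal errors in this regime have been computed for inputs with independent entries [8], and the projections that optimization can extract from a Gaussian sample have been studied in depth [9, 10, 11]. These analyses rely on Gaussian or independent inputs, whereas information maximization was designed for inputs that are neither.

Here we treat the regime $D/N\to\kappa\in(0,1)$ for any bounded signal with a fixed amount of added white noise, under the assumptions of Section 2. We show that an average of maximally informative models does as well as the Bayes estimator that knows the nonlinearity, up to an arbitrarily small fraction of the spikes. No formula for the Bayes error is available in this generality, and the proof does not need one.

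The mechanism is the overfitting itself. Fine bins divide the space of candidate dimensions into a very large number of cells, and each cell receives a nearly random amount of spurious information. For the Kullback–Leibler divergence, an excess $t$ has probability about $e^{-Nt}$. A region therefore competes for the maximum through the product of its volume and its likelihood, that is, through its posterior probability.

The closest precedent is Donoho's Kolmogorov sampler [12], in which a minimum-complexity denoiser behaves like a draw from the posterior. A related idea is integration by optimization under random hash constraints [13]. Averaging over sample sizes is borrowed from the theory of Bayesian mixtures [14], which also explains why an unknown nonlinearity need not cost accuracy. What we add is that maximizing the ordinary histogram objective does the work of such a mixture.

## 2 Information as an Objective Function

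The numbers $K$, $\sigma>0$ and $M\ge1$ are fixed. The dimension $D$ tends to infinity, and the ensemble and the neuron may depend on it.

**(A1) Stimuli.** We have $s=y+\sigma\xi$, where $\xi$ is standard Gaussian, $y$ is independent of $\xi$, and $|y|^2\le D$.

The law of $y$ is otherwise arbitrary. For example, $y$ can be a natural image with pixel values in $[-1,1]$. We write $P$ for the law of $\omega=(y,\xi)$, and take norms and inner products of functions with respect to $P$. For a $D\times K$ matrix $V$, let $p_V$ be the density of $V^Ts$, and let $\|V\|_P^2=\int|V^Ts|^2dP$. The $\rho$-neighborhood of a set $\Theta$ in this norm is denoted $\Theta^\rho$.

**(A2) Candidate dimensions.** The Borel set $\Theta\subset\mathbb R^{D\times K}$ has positive volume. Its elements satisfy $\|V\|_P\le M$ and $V^TV\succeq M^{-2}I$, and

$$\lim_{\rho\to0}\ \limsup_{D\to\infty}\ \frac1D\ln\frac{\operatorname{vol}\Theta^\rho}{\operatorname{vol}\Theta}=0.\tag{2}$$

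By Kneser's inequality [15], condition (2) holds for the neighborhood of fixed radius of any nonempty bounded set. Thus $\Theta$ can express smoothness or sparseness of receptive fields.

**(A3) Neuron.** For each $V\in\Theta$ there is an $M$-Lipschitz function $g_V:\mathbb R^K\to[0,M]$, measurable in $V$, such that $f_V(s)=g_V(V^Ts)$ has mean one. The true matrix $V_*$ is uniform on $\Theta$. Given $V_*$, the spike-triggered stimuli $s_1,\dots,s_N$ are independent, with density $f_*=f_{V_*}$ relative to $P$.

The function $f_*$ is the firing rate divided by its mean. Our estimator uses $P$, $\Theta$ and $M$, but not the nonlinearities $g_V$.

Divide $\mathbb R^K$ into cubic bins of side $h$, where

$$h\to0,\qquad Nh^K\to\infty.\tag{3}$$

Let $\hat Q_V(b)$ be the fraction of the projections $V^Ts_i$ in bin $b$, and let $P_V(b)=\int_bp_V$. The objective function is

$$\hat I[V]=\sum_b\hat Q_V(b)\ln\frac{\hat Q_V(b)}{P_V(b)}.\tag{4}$$

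Let $\hat V$ maximize (4) over $\Theta^{\sqrt h}$, exactly or within a deterministic $o(1)$. Let $\hat q$ be the histogram of the points $\hat V^Ts_i$, normalized as a density. The nonlinearity is estimated as a ratio of densities after smoothing. With $\Sigma_V=\sigma^2V^TV$ and a fixed $\lambda\in(0,1)$, put

$$f_{q,V}(s)=\frac{q(V^Ts)}{p_V(V^Ts)},\qquad f^\lambda_{q,V}=f_{q*\mathcal N(0,\lambda^2\Sigma_V),\,V}.$$

We call $\hat f=f^\lambda_{\hat q,\hat V}$ a *fit*. It is itself a linear-nonlinear model.

To combine the dimensions of different fits we use the average gradient [16], defined as $\beta(f)=\sigma^{-1}\int f\,\xi\,dP$. Gaussian integration by parts gives

$$\beta(f_V)=V\!\int p_V\nabla g_V,\qquad\beta(f_{q,V})=-V\!\int q\,\nabla\ln p_V.$$

For $K=1$ this is the relevant dimension times the mean slope of the nonlinearity.

Our benchmark is an observer who knows the whole model, including $g_V$. Let $\bar f_n=\mathbb E[f_*\,|\,s_1,\dots,s_n]$. Let $\operatorname{mmse}_n(\cdot)$ be the smallest mean-square error with which this observer can estimate a quantity from $n$ spikes. Square brackets denote truncation to the range of the true values: $[f]=\min(f,M)$, and $[\beta]$ is the projection of $\beta$ onto the ball of radius $\sqrt M/\sigma$.

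**Theorem 1.** *There are constants $C,m_0$, depending only on $K,\sigma,M$, with the following property. Assume (A1)–(A3), fix $\varepsilon\in(0,1)$ and $m\ge m_0$, and let $D/N\to\kappa\in(0,1-\varepsilon)$. Put $N_j=\lfloor(1-\varepsilon+\varepsilon j/m)N\rfloor$, and choose bin widths with*

$$h_1\to0,\qquad h_{j+1}/h_j\to0,\qquad Nh_m^K\to\infty.$$

*Let $\hat f_j$ be a fit to the first $N_j$ spikes, with width $h_j$ and $\lambda=1/\ln m$. Let $\hat f_{\rm av}=\frac1m\sum_{j=1}^m\hat f_j$. Then*

$$\mathbb E\Big\|\hat f_{\rm av}-\frac1m\sum_{j=0}^{m-1}\bar f_{N_j}\Big\|_1\le\frac C{\ln m}+o(1).\tag{5}$$

*Moreover,*

$$\mathbb E\big\|[\hat f_{\rm av}]-f_*\big\|_2^2\le\operatorname{mmse}_{N_0}(f_*)+\frac C{\ln m}+o(1),\tag{6}$$

$$\mathbb E\big|[\beta(\hat f_{\rm av})]-\beta(f_*)\big|^2\le\operatorname{mmse}_{N_0}(\beta(f_*))+\frac C{\sqrt{\ln m}}+o(1).\tag{7}$$

The widths $h_j=(\ln N)^{-j}$ are one admissible choice. The theorem rests on the value of the maximum of (4). Let $S$ be the $N\times D$ matrix with rows $s_i$. Let $\Omega(S)$ be the volume of the zonotope $\sum_i[0,s_i]$, which equals the sum of the absolute values of the $D\times D$ minors of $S$. Put

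$$\Lambda=\Big(\frac{\Omega(S)}{h^D}\Big)^K,\qquad Z=\int_\Theta\prod_{i=1}^Nf_V(s_i)\,dV,\qquad\Psi=\frac1N\ln(\Lambda Z).$$

**Theorem 2.** *Assume (A1)–(A3) and (3), and let $D/N\to\kappa\in(0,1)$. Then*

$$\sup_{V\in\Theta^{\sqrt h}}\hat I[V]-\Psi\to0\quad\text{in probability.}$$

The evidence factorizes as $Z=\operatorname{vol}\Theta\cdot\prod_n\bar f_{n-1}(s_n)$. Subtracting the observable term $\frac1N\ln(\Lambda\operatorname{vol}\Theta)$ from the maximal training information therefore leaves $\frac1N\sum_n\ln\bar f_{n-1}(s_n)+o(1)$. This is the information that the ideal observer obtains on new spikes, averaged over the recording.

## 3 Illustration for a Threshold Neuron

Consider the model simple cell of [1]. It has $K=1$, and its spike probability $g$ is a fixed Gaussian distribution function, describing a threshold with additive noise. Put $g_v=g/\!\int gp_v$. For any ensemble satisfying (A1), take

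$$\Theta=\Big\{v:\ \|v\|_P\le1,\ \ |v|\ge\frac1{2\sqrt{1+\sigma^2}}\Big\}.$$

Up to a factor $1+o(1)$, the bins are then at least a fraction $h$ of the root-mean-square projection.

The second-moment matrix of $s$ has trace at most $(1+\sigma^2)D$. Hence the ellipsoid $\|v\|_P\le1$ has at least the volume of a ball of radius $(1+\sigma^2)^{-1/2}$. The second constraint removes at most a fraction $2^{-D}$ of it, so (A2) holds. Lemma 1(a) below bounds $p_v$ from below on compact sets, so (A3) holds for a suitable $M$.

The vector $\beta(\hat f_{\rm av})$ is a weighted sum of the maximally informative dimensions $\hat v_1,\dots,\hat v_m$. After rescaling, it is a nearly optimal estimate of the unit vector $\hat e_1=v_*/|v_*|$.

**Corollary.** *For this cell, under the conditions of Theorem 1, there are deterministic numbers $a_D$, bounded away from zero, such that*

$$\mathbb E\big|[\beta(\hat f_{\rm av})]/a_D-\hat e_1\big|^2\le\operatorname{mmse}_{N_0}(\hat e_1)+\frac C{\sqrt{\ln m}}+o(1),$$

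*where $C$ depends only on $\sigma$ and $g$.*

*Proof.* We have $\beta(f_v)=a(v)\,v/|v|$, where $a(v)=|v|\int g'p_v\big/\!\int gp_v$. By Lemma 1(a), the function $a$ is bounded below on $\Theta$ and Lipschitz for $\|\cdot\|_P$. Extend it to the ellipsoid with the same Lipschitz constant. The Poincaré inequality for a ball gives $\operatorname{Var}a(v_*)=O(1/D)$. With $a_D=\mathbb Ea(v_*)$ we obtain $\mathbb E|\beta(f_*)-a_D\hat e_1|^2\to0$, and (7) gives the claim. ∎

## 4 Performance with Finite Data

In Sections 4.1–4.4 we study a single fit under the hypotheses of Theorem 2. "With high probability" (w.h.p.) means with probability tending to one. Constants $c,C$ may change from line to line. Those in Lemma 1, Lemma 2(d), Proposition 3 and Section 4.5 depend only on $K,\sigma,M$.

We write $B$ for the Euclidean unit ball of $\mathbb R^D$. For an array $X$ with rows $x_1,\dots,x_N$, we put $|X|_N^2=\frac1N\sum|x_i|^2$. We use the elementary bound that, for $a\le1$, at most $e^{CaN}$ integer arrays with at most $K$ columns have $|X|_N\le a$.

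### 4.1 Preliminary estimates

Part of the stimulus noise will serve as a source of randomness in the proof. For $\tau\to0$ and $t=\tau/\sigma$, write $\xi=\sqrt{1-t^2}\,\xi'+tw$, where $\xi'$ and $w$ are independent standard Gaussians under $P$. We call $\omega'=(y,\xi')$ the *coarse stimulus at level $\tau$*. The data matrix becomes

$$S=A+\tau W,$$

where $A$ is determined by the coarse stimuli. Given $S$, these auxiliary variables carry no information about $V_*$. The operator $T_tf=\mathbb E_P[f(\omega)\,|\,\omega']$ is the self-adjoint Ornstein–Uhlenbeck operator acting on $\xi$. Since $g_V$ is Lipschitz, $\|T_tf_*-f_*\|_1\le Ct$.

Let $\mathbb P$ be the true law. Let $\mathbb P_0$ be the law under which the stimuli are drawn from $P$. The data have density $Z/\operatorname{vol}\Theta\le M^N$ relative to $\mathbb P_0$.

Let $\mathbb P'$ keep the true joint law of $V_*$ and the coarse stimuli, but make $W$ an independent standard Gaussian matrix. The function $x\ln x$ is Hölder continuous of order $1/2$ on $[0,M]$, so

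$$\mathrm{KL}(\mathbb P\|\mathbb P')=N\,\mathbb E\int\big(f_*\ln f_*-T_tf_*\ln T_tf_*\big)dP\le CN\sqrt\tau.\tag{8}$$

We move between laws with the following consequence of data processing, valid for any law $\mathbb Q$ and event $\mathcal E$:

$$\mathbb P(\mathcal E)\le\frac{\mathrm{KL}(\mathbb P\|\mathbb Q)+\ln2}{\ln(1/\mathbb Q(\mathcal E))}.\tag{9}$$

To control the tails of $p_V$, define $\ell_V\ge0$ by

$$p_V(x)=\det(2\pi\Sigma_V)^{-1/2}e^{-\ell_V(x)^2/2},$$

and put $\zeta=\sigma\Sigma_V^{-1/2}V^T\xi$. With $C_0=4(1+\sigma^2)$, define a set of small perturbations:

$$U=U_r(A)=\big\{u\in rB:\ |Au|_N^2\le4C_0r^2,\ \ \mathbb E_P\,e^{(u\cdot y)^2/4r^2}\le8\big\}.$$

Its elements satisfy $\|u\|_P\le Cr$. We write $U^K$ for the matrices with columns in $U$. Fix $\rho_0>0$ so small that the eigenvalues of $\Sigma_V$ stay between positive constants on $\Theta^{2\rho_0}$.

**Lemma 1.** *Let $V,V'\in\Theta^{2\rho_0}$.*

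*(a) We have $\mathbb E_P[|\zeta|^2\,|\,V^Ts=x]\le\ell_V(x)^2$. The function $\ell_V$ is $C$-Lipschitz and at most $C(1+|x|)$. The $L^1$ and $L^\infty$ distances between $p_V$ and $p_{V'}$ are at most $C\|V-V'\|_P$.*

*(b) If $\|A\|_F^2\le C_0ND$, then $\operatorname{vol}U\ge\frac12\operatorname{vol}(rB)$. If $V'-V\in U^K$ and $r\le c$, then $|\ell_{V'}^2-\ell_V^2|\le Cr(1+\ell_V^2)$ everywhere.*

*(c) For every probability density $q$, we have $\|T_\lambda f_{q,V}-f^\lambda_{q,V}\|_1\le C\lambda(1+\int q\,\ell_V)$.*

*(d) For fixed $\lambda$ and bounded $\int|x|\,q$, we have $\|f^\lambda_{q,V}-f^\lambda_{q,V'}\|_1\to0$ uniformly as $\|V-V'\|_P\to0$.*

*Proof.* (a) Use coordinates in which $\Sigma_V=I$. Bayes' rule gives $\mathbb E[e^{|\zeta|^2/2}|x]=e^{\ell_V(x)^2/2}$, and Jensen's inequality gives the first claim (compare [17]). Since $\nabla\ell_V^2/2=\mathbb E[\zeta|x]$, the function $\ell_V$ is 1-Lipschitz in these coordinates. Jensen's inequality also gives $\ell_V(x)^2\le\mathbb E|x-V^Ty|^2$. The last claim follows by comparing the two Gaussian densities for each $y$.

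(b) For $u$ uniform in $rB$, we have $\mathbb E|Au|_N^2\le C_0r^2$. The even moments of $u\cdot y$ are at most those of $\mathcal N(0,r^2)$, so $\mathbb Ee^{(u\cdot y)^2/4r^2}\le\sqrt2$. Markov's inequality gives the volume bound.

Now put $u=V'-V$ and $z=x-V^Ty$. For $Cr\le a<1/2$,

$$(z-u^Ty)^T\Sigma_{V'}^{-1}(z-u^Ty)\ge(1-a)\,z^T\Sigma_V^{-1}z-C|u^Ty|^2/a.$$

Hölder's inequality in $y$ then yields

$$e^{-\ell_{V'}^2/2}\le e^{-(1-a)\ell_V^2/2}\big(\mathbb E\,e^{C|u^Ty|^2/a^2}\big)^a.$$

When $a$ is a large constant multiple of $r$, the expectation is bounded. Hence $\ell_{V'}^2\ge(1-a)\ell_V^2-Ca$. Exchange $V$ and $V'$ to finish.

(c) Again take $\Sigma_V=I$. The part of $\xi$ orthogonal to $V$ is independent standard Gaussian under both laws, so we compare the laws of $(y,x')$, where $x'$ is the projection.

Under $T_\lambda f_{q,V}$, we draw $x\sim q$, then $y$ given $x$, and then $x'\sim\mathcal N(x-(1-\sqrt{1-\lambda^2})\zeta,\lambda^2I)$. Centering $x'$ at $x$ instead costs at most $\lambda\,\mathbb E|\zeta|$ in total variation. To reach $f^\lambda_{q,V}$, it remains to draw $y$ given $x'$ rather than given $x$. The conditional law of $y$ has logarithmic derivative $-(\zeta-\mathbb E[\zeta|x])$ in $x$. By (a), this last change costs at most $\mathbb E\big[|x'-x|(\ell_V(x)+|x'-x|)\big]$.

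(d) Both functions have mean one, so it suffices to bound the positive part of their difference. The region $|V^Ts|>H$ contributes $O(1/H)$. On bounded sets of projections, (a) shows that the two nonlinearities are bounded, Lipschitz and uniformly close. Finally, $V^Ts-V'^Ts\to0$ in $L^2$. ∎

**Lemma 2.** *The following hold w.h.p., also for $\tau=0$.*

*(a) We have $\|A\|_F^2\le C_0ND$ and $\|W\|\le C\sqrt N$.*

*(b) For all $\delta>0$ and $|w|\le\delta$, we have $\frac1N\sum_i\operatorname{dist}((Aw)_i,\delta\mathbb Z)\ge c|w|$.*

*(c) We have $\Omega(A)=e^{o(N)}\Omega(S)$ and $\Omega(A)\operatorname{vol}B=e^{O(N)}$.*

*(d) There is a random variable $R_0\ge1$ with $\mathbb ER_0\le C$ such that, for all $V\in\Theta^{\rho_0}$,*

$$\frac1N\sum_i\big(|V^Ts_i|+\ell_V(V^Ts_i)^2\big)\le R_0.$$

*Proof.* Gaussian tail bounds under $\mathbb P_0$ give (a), even after multiplication by $M^N$.

(b) By scaling, take $\delta=1$, and call the left side $d(w)$. Suppose that $d(w)<c|w|$ for some $w$ with $\rho\le|w|\le2\rho\le2$. By (a) and Markov's inequality, at least half of the ball $w+c\rho B$ consists of vectors $w'$ with $d(w')\le Cc\rho$.

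For a fixed such $w'$, the density of $Aw'$ modulo one is at most $(C/\rho)^N$. So $d(w')\le Cc\rho$ has probability at most $(Cc)^N$. Integrating over $\rho/2\le|w'|\le3\rho$ bounds the probability of our supposition, together with (a), by $2(3/c)^D(Cc)^N$. This is below $e^{-N}$ for small $c$, because $\kappa<1$. Only $O(\ln N)$ dyadic values of $\rho$ are needed, since $d$ is homogeneous for $|w|\le N^{-2}$.

(c) The centered zonotope of $A$ has support function $\frac12\sum_i|(Aw)_i|$, which is at least $cN|w|/2$ by (b). This gives the lower bound on $\Omega(A)$. It also shows that adding $\tau W$ changes the support function by a factor $1+O(\tau)$. The Cauchy–Binet formula gives $\Omega(A)^2\le2^N\det(A^TA)\le2^N(C_0N)^D$.

(d) Let $R_1=\sup_V\frac1N\sum|V^Ts_i|$. Symmetrization and contraction, applied to each column, give $\mathbb ER_1\le C+C\sqrt{D/N}$.

Take $q(x)\propto e^{-|x|}$. The integral of $\prod_if_{q,V}(s_i)$ over $\Theta^{2\rho_0}$ has mean at most $M^N\operatorname{vol}\Theta^{2\rho_0}$. It is therefore at most $e^{CN}(\operatorname{vol}B)^K$ w.h.p. On the other hand, take $V\in\Theta^{\rho_0}$ and a small constant $r$. By Lemma 1, throughout $V+U_r(S)^K$ the integrand is at least

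$$\exp\Big(\tfrac18\sum_i\ell_V(V^Ts_i)^2-N(R_1+C)\Big).$$

Comparing the two bounds proves (d) with $R_0=C(1+R_1)$. ∎

We also need the volume swept out by a moving cube. By [18], the projections of the unit cube onto a subspace and onto its orthogonal complement have the same volume. So the projection of $[0,1]^N$ along the range of $A$ has volume $\Omega(A)/\sqrt{\det A^TA}$. By Lemma 2(b), each section of $[0,a]^N$ parallel to that range lies in a translate of $A(CaB)$. Fubini's theorem now gives

$$a^{N-D}\,\Omega(A)\operatorname{vol}U\le\operatorname{vol}\big([0,a]^N+AU\big)\le a^{N-D}\,\Omega(A)\operatorname{vol}\big((r+Ca)B\big).\tag{10}$$

### 4.2 How much information can be reached

**Proposition 1.** *With high probability, $\sup\hat I\ge\Psi-o(1)$.*

We will find dimensions that fit the spikes well on a coarse scale, and that also send nearly all of them into a sparse periodic set of bins.

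*Proof.* Fix $\eta\in(0,1)$, and put

$$\tau=h^{\kappa(1-\kappa)/4},\qquad\theta=\tau^{1/4},\qquad r=h/\theta,\qquad L=\ln(1/h).$$

We write $x\lesssim x'$ when $x\le e^{h^cN}x'$ for a constant $c>0$. This absorbs powers of $N$, since $h\ge1/N$. Condition on a matrix $A$, with rows $a_i$, for which the statements about $A$ in Lemma 2 hold.

*Step 1: a set of good dimensions.* Let $\Gamma(V)=\frac1N\sum_i\ln(g_V(V^Ta_i)+\eta)$, which is a bounded function. When $\|W\|\le C\sqrt N$, we have $Z\le e^{o(N)}\int_\Theta e^{N\Gamma}$. Choose a level $\gamma$ such that $\Xi=\{V\in\Theta:\Gamma\ge\gamma\}$ satisfies

$$e^{N\gamma}\operatorname{vol}\Xi\ge N^{-O(1)}\int_\Theta e^{N\Gamma}.$$

By (2) and Lemma 1(b), $\operatorname{vol}\Xi=e^{O(N)}(\operatorname{vol}B)^K$.

Given the first $k-1$ columns, call the set of possible $k$th columns of elements of $\Xi$ a *$k$-fiber*. For $k=K,\dots,1$ in turn, sort the $k$-fibers into dyadic classes by volume, and keep the class that carries the most volume of $\Xi$. Only $O(N)$ classes matter, so $\Xi$ loses a factor polynomial in $N$. Now all $k$-fibers have volume in $[\nu_k/2,\nu_k]$, where $\nu_k=e^{O(N)}\operatorname{vol}B$.

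Define periods $\delta_k$, a comb $\mathcal T$, and its inverse density $J$:

$$\delta_k=h\Big\lfloor\big(\Omega(A)\nu_k/h^D\big)^{1/N}\Big\rfloor,\qquad\mathcal T=\prod_k\big(\delta_k\mathbb Z+[0,h)\big),\qquad J=\prod_k\frac{\delta_k}h.$$

By Lemma 2(c), $\delta_k=h^{1-\kappa+o(1)}$, and w.h.p.

$$\gamma+\ln J\ge\Psi-o(1).\tag{11}$$

*Step 2: hits.* We now work under $\mathbb P'$. Call $v\in\mathbb R^D$ a *$k$-hit* if

$$Sv+Au\in\delta_k\mathbb Z^N+[\theta h,(1-\theta)h]^N\quad\text{for some }u\in U.$$

Let $\pi_k$ be the probability of this condition when $Sv$ is replaced by a uniform point of the torus $\mathbb R^N/\delta_k\mathbb Z^N$. Reducing the cube plus $AU$ modulo $\delta_k$ is at most $e^{CNr/\delta_k}$ to one. The lower bound in (10) therefore gives

$$\operatorname{vol}(rB)\lesssim\pi_k\nu_k.\tag{12}$$

Let $F$ be a subspace of dimension at most $2K$. Condition on the restriction of $W$ to $F$, and assume that its norm is at most $L\sqrt N$. We claim that

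$$\text{the expected volume of $k$-hits in any fixed $k$-fiber is }\lesssim\pi_k\nu_k.\tag{13}$$

Write $\delta=\delta_k$ and $d=\operatorname{dist}(v,F)$. The coordinates of $Sv$ are conditionally independent Gaussians with standard deviation $\tau d$. Modulo $\delta$, each has density $\delta^{-1}(1+O(\delta/\tau d))$. We distinguish three ranges of $d$.

- If $d\ge\delta/\tau^2$, the probability of a hit is at most $(1+C\tau)^N\pi_k$.

- If $\delta/8\le d<\delta/\tau^2$, it is at most $(C/\tau)^N\pi_k$. These $v$ have volume at most $e^{CN}(\delta/\tau^2)^D\nu_k$. Their contribution is below $\pi_k\nu_k$, because $\delta^\kappa/\tau^3$ tends to zero as a power of $h$.

- The vectors with $d<\delta/8$ are covered by $(C/\delta)^{2K}$ balls of radius $\delta/4$. The event $\|W\|>2L\sqrt N$ has conditional probability at most $e^{-cL^2N}$, which is negligible here. Outside it, let $v,v'$ be hits in the same ball, with perturbations $u,u'$. Put $w=v+u-v'-u'$, so that $|w|\le\delta$. Lemma 2(b) gives $c|w|\le h+2\tau L(|w|+2r)$, and hence $|w|\le Ch$. All hits in the ball thus lie within $r+Ch$ of $v+u$. Their volume is $\lesssim\operatorname{vol}(rB)$, and (12) applies.

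This proves (13).

*Step 3: two moments.* Let $Y$ be the volume of those $V\in\Xi$ whose $k$th column is a $k$-hit for every $k$. Set $Y=0$ if $\|W\|>L\sqrt N$.

Each column of $V$ is at distance at least $1/M$ from the span of the preceding ones. The density estimate of Step 2 therefore gives $\prod_k\pi_k\nu_k\lesssim\mathbb EY$. The truncation does not affect this, since it has probability at most $e^{-cL^2N}$ while $\pi_k\ge e^{-CLN}$.

The square $Y^2$ is an integral over $2K$ columns. Integrate them from last to first, each time using (13) with $F$ the span of the earlier columns. This gives $\mathbb EY^2\lesssim(\prod_k\pi_k\nu_k)^2$. By the Cauchy–Schwarz inequality, $\mathbb P'(Y>0\,|\,A)\ge e^{-h^cN}$.

*Step 4: concentration.* Let $\mu(W)$ be the minimum, over $V\in\Xi+U^K$, of the fraction of rows of $SV$ outside $\mathcal T$. If $Y>0$, then $\mu\le K\theta^4L^2$. Indeed, for the perturbation $u$ of a hit, $|\tau Wu|_N\le\theta^3Lh$, whereas leaving the comb takes a displacement of $\theta h$.

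Changing one row of $W$ changes $\mu$ by at most $1/N$. By McDiarmid's inequality [19], deviations of $\mu$ from its mean by $x$ in either direction have probability at most $e^{-2Nx^2}$. Step 3 thus forces $\mathbb E\mu\le h^{c}$, with a new constant $c$. For every sufficiently small $c'>0$ it follows that

$$\mathbb P'(\mu>2h^{c'}\,|\,A)\le e^{-2h^{2c'}N}.$$

Choose $c'$ such that $h^{2c'}\gg\sqrt\tau$. By (8) and (9), $\mu\le2h^{c'}$ also holds w.h.p. under the true law.

*Step 5: the information.* Let $V=V_0+u$ attain $\mu$, with $V_0\in\Xi$. This matrix lies in $\Theta^{\sqrt h}$. For any positive function $G$ on the bins, Jensen's inequality gives

$$\hat I[V]\ge\sum_b\hat Q_V(b)\ln G(b)-\ln\sum_bP_V(b)G(b).$$

Take $G=(g_{V_0}+\eta)(J\,\mathbf 1_{\mathcal T}+\eta)$, evaluated at the corner of each bin.

Since $|SV-AV_0|_N\to0$ and $\mu\ln J\to0$, the first sum is at least $\gamma+\ln J-o(1)$. The function $J\mathbf 1_{\mathcal T}$ has mean one on each period cell, and these cells shrink. The density $p_V$ is a Gaussian mixture with covariance bounded above and below, and $\int g_{V_0}p_V\to1$ by Lemma 1(a). The second sum is therefore $(1+\eta)^2+o(1)$. Combine this with (11) and let $\eta\to0$. ∎

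### 4.3 No dimension reaches more

Now let $\tau\to0$ be any sequence with $\tau/h\to\infty$. Put $r=h\min(\tau/h,1/\tau)^{1/2}$, so that $h\ll r\ll\tau$ and $\tau r\ll h$. Let $R\to\infty$ so slowly that $Rr\to0$ and $R(Nh^K)^{-1/(K+1)}\to0$.

A *pattern* is an array $b\in(h\mathbb Z)^{N\times K}$ of bin corners $b_i$. Let $q_b$ be its histogram density, and let $\square=[0,h)^{N\times K}$. Define the *score*

$$\mathcal I(V,b)=\frac1N\sum_i\ln\frac{q_b(b_i)}{p_V(b_i)}.$$

The pair $(V,b)$ is *$R$-tame* if $\frac1N\sum_i(|b_i|+\ell_V(b_i)^2)\le R$.

Given a tolerance $\alpha\to0$, a *candidate* for $S$ is an $R$-tame pair with $V\in\Theta^{\sqrt h}$ such that $SV$ is within $\alpha h$ of $b+\square$ in the norm $|\cdot|_N$. By Lemmas 1(a) and 2(d), w.h.p. every $V\in\Theta^{\sqrt h}$ forms a candidate with its actual pattern, and the score is $\hat I[V]+o(1)$ uniformly.

Tame patterns have only $e^{o(N)}$ distinct histograms. To see this, note that their occupation numbers satisfy $\sum_xn_x(1+|x|)\le N(1+2R)$, even for $2R$-tame pairs. For $0<a\le1$, the number of solutions is at most

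$$e^{aN(1+2R)}\prod_{x\in h\mathbb Z^K}\big(1-e^{-a(1+|x|)}\big)^{-1}\le\exp\big(aN(1+2R)+C(ah)^{-K}\big).$$

Take $a=(Nh^K)^{-1/(K+1)}$.

Next define

$$\mathcal B=\square+AU^K+\{X:|X|_N\le\alpha'h\},\qquad\alpha'=\alpha+C\tau r/h\to0.$$

The last summand is covered by $e^{o(N)}$ cubes of side $\sqrt{\alpha'}h$. By (10), Lemma 1(b) and Lemma 2(c), w.h.p.

$$\operatorname{vol}\mathcal B\le e^{o(N)}h^{NK}\Lambda\,(\operatorname{vol}U)^K.\tag{14}$$

Let $\mathcal D$ be a set of pairs $(q,V)$ that depends only on the coarse stimuli and on independent randomness. Put

$$X(\mathcal D)=\frac{h^{NK}}{\operatorname{vol}\mathcal B}\sum_b\int e^{N\mathcal I(V,b)}\,\mathbf 1\{SV-b\in\mathcal B\}\,dV.$$

Here $(V,b)$ ranges over $2R$-tame pairs with $V\in\Theta^{\sqrt h+Cr}$ and $(q_b,V)\in\mathcal D$. We set $X=0$ if the bound $\|W\|\le C\sqrt N$ of Lemma 2(a) fails. Let $\mathbb P_{q,V}$ be the law of $N$ independent stimuli with density $f_{q,V}$.

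**Proposition 2.** *We have*

$$\mathbb E\big[X(\mathcal D)/Z\big]\le e^{o(N)}\sup_{q,V}\mathbb P_{q,V}\big((q,V)\in\mathcal D\big).$$

*Moreover, w.h.p. every candidate $(V,b)$ with $\{q_b\}\times(V+U^K)\subset\mathcal D$ contributes at least $e^{N\mathcal I(V,b)-o(N)}/\Lambda$ to $X(\mathcal D)$, from the region $\{b\}\times(V+U^K)$.*

*Proof.* We have $\mathbb E[X/Z]\le\mathbb E_0X/\operatorname{vol}\Theta$. Under $\mathbb P_0$, given the coarse stimuli, $SV$ has a Gaussian density $\varphi$ with mean $AV$ and row covariance $\tau^2V^TV$.

Only values $x$ of $SV$ with $|x-AV|_N\le C\tau$ contribute. If such an $x$ lies in $b+\mathcal B$, and $x'\in b+\square$, then $|x-x'|_N\le Cr$. Hence $\varphi(x)\le e^{CNr/\tau}\varphi(x')$. By tameness, $\prod_ip_V(x_i')\le e^{o(N)}\prod_ip_V(b_i)$. The conditional expectation of the term $(V,b)$, including the prefactor, is therefore at most

$$e^{o(N)}\int_{b+\square}\varphi(x')\prod_i\frac{q_b(x_i')}{p_V(x_i')}\,dx'.$$

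The sum of these integrals over patterns with a given histogram $q$ is at most the conditional expectation of $\prod_if_{q,V}(s_i)$. Multiply by the indicator of $(q,V)\in\mathcal D$ and average over the coarse stimuli. The result is $\mathbb P_{q,V}((q,V)\in\mathcal D)$. Summing over $q$ and integrating over $V$ proves the first claim, by (2).

For the second claim, let $u\in U^K$. Then $S(V+u)-b\in\mathcal B$. By Lemma 1(b), the pair $(V+u,b)$ is $2R$-tame, and its score is $\mathcal I(V,b)+o(1)$. Now use (14). ∎

*Proof of Theorem 2.* Let $\mathcal D$ contain all pairs. Markov's inequality gives $X\le e^{o(N)}Z$ w.h.p. So every candidate has score at most $\Psi+o(1)$. Proposition 1 gives the matching lower bound. ∎

The same argument shows that there are few maximizers.

**Lemma 3.** *Let $\tau'=o(h)$. The coarse stimuli at level $\tau'$ determine a list of $e^{o(N)}$ functions which, w.h.p., contains one within $o(1)$ of $\hat f$ in $L^1$.*

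*Proof.* Let $A'$ be the coarse matrix. W.h.p., $|(S-A')V|_N\le\alpha h$ on $\Theta^{\sqrt h}$, for some $\alpha\to0$. The candidates for $A'$ with tolerance $\alpha$ then include $\hat V$ with its actual pattern $\hat b$. They are all candidates for $S$ with tolerance $2\alpha$. So their best score is $\Psi+o(1)$.

Keep those within $\eta$ of the best score, where $\eta\to0$ slowly enough that $(\hat V,\hat b)$ is kept w.h.p. For each pattern, choose a maximal subset that is $Cr$-separated in $\|\cdot\|_P$, with $C$ so large that the sets $V+U^K$ are disjoint. By Proposition 2, each chosen pair contributes $e^{-o(N)}Z$ to $X\le e^{o(N)}Z$. There are thus $e^{o(N)}$ of them w.h.p., and we empty the list when this bound fails.

One chosen pair has pattern $\hat b$ and lies within $Cr$ of $\hat V$. By Lemmas 1(d) and 2(d), the functions $f^\lambda_{q_b,V}$ of the chosen pairs form the required list. ∎

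### 4.4 What a single fit gets right

A single fit may be far from the true firing rate. However, its error is nearly orthogonal to any stable function of a shorter recording.

**Proposition 3.** *Let $n\le N$ with $\limsup n/N<1$, and let $h\ll\tau\ll1$. Let $\phi$ be a random function of $\omega$ with $|\phi|\le1$. Suppose that $\phi$ is generated from $(\omega_i,\omega_i')_{i\le n}$ and independent randomness, and that the conditional mutual information satisfies*

$$I\big(\phi;\,\omega_{\le n}\,\big|\,\omega'_{\le n}\big)=o(N).\tag{15}$$

*Then $\mathbb E\,|\langle\hat f-f_*,\phi\rangle|\le C\lambda+o(1)$.*

*Proof.* Choose $t'$ with $T_tT_{t'}=T_\lambda$, and put

$$\bar\phi=\frac1{N-n}\sum_{i>n}(T_{t'}\phi)(\omega_i').$$

If the last $N-n$ stimuli are drawn independently with density $f$, then $\bar\phi$ has conditional mean $\langle T_\lambda f,\phi\rangle$. In particular, $\bar\phi=\langle T_\lambda f_*,\phi\rangle+o(1)$ w.h.p. Fix $\eta>0$, and let

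$$\mathcal D=\big\{(q,V):\ |\bar\phi-\langle T_\lambda f_{q,V},\phi\rangle|>\eta\big\}.$$

Let $\mathbb Q$ be the law in which $\phi$ is drawn from its conditional distribution given $\omega'_{\le n}$ alone. Under $\mathbb Q$, the set $\mathcal D$ is admissible in Proposition 2. Hoeffding's inequality gives

$$\mathbb P_{q,V}((q,V)\in\mathcal D)\le2e^{-\eta^2(N-n)/2}.$$

Thus $\mathbb Q(X(\mathcal D)>e^{-aN}Z)\le e^{-aN}$ for some constant $a>0$. By (15), $\mathrm{KL}(\mathbb P\|\mathbb Q)=o(N)$. So (9) shows that $X(\mathcal D)\le e^{-aN}Z$ w.h.p. under the true law.

By Proposition 1, the maximizer has score at least $\Psi-o(1)$. If all of $\{\hat q\}\times(\hat V+U^K)$ lay in $\mathcal D$, it would contribute $e^{-o(N)}Z$ to $X(\mathcal D)$. Hence, w.h.p., some $V\in\hat V+U^K$ satisfies

$$|\langle T_\lambda f_{\hat q,V}-T_\lambda f_*,\phi\rangle|\le\eta+o(1).$$

By Lemmas 1 and 2(d), $T_\lambda f_{\hat q,V}$ is within $C\lambda R_0+o(1)$ of $\hat f$ in $L^1$. Also, $T_\lambda f_*$ is within $C\lambda$ of $f_*$. The quantity to be bounded never exceeds 2, so we may take expectations and let $\eta\to0$. ∎

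### 4.5 Averaging the fits

*Proof of Theorem 1.* We first record a tail bound for each fit. Write $\ell=\ell_{\hat V}(\hat V^Ts)$. The smoothing ensures that $\hat f\le\lambda^{-K}e^{\ell^2/2}$, and Lemma 2(d) gives $\int\hat f\ell^2dP\le CR_0$ w.h.p. So for fixed $H>\lambda^{-K}$,

$$\mathbb E\int_{\hat f>H}\hat f\,dP\le\frac C{\ln(H\lambda^K)}+o(1).\tag{16}$$

Define

$$d_j=\hat f_j-\bar f_{N_{j-1}},\qquad G_j=\sum_{i\le j}d_i,\qquad\chi(x)=\sqrt{m+x^2},\qquad\phi_j=\chi'(G_{j-1}).$$

We claim that

$$\mathbb E\langle d_j,\phi_j\rangle\le C\lambda+o(1).\tag{17}$$

The function $\phi_j$ depends only on the first $N_{j-1}$ spikes. So the left side equals $\mathbb E\langle\hat f_j-f_*,\phi_j\rangle$.

To apply Proposition 3, take $\tau=\sqrt{h_jh_{j-1}}$, with $h_0=1$. Then $\tau\gg h_j$, and $\tau\ll h_i$ for $i<j$. Form $\phi_j'$ from $\phi_j$ by two replacements, for each $i<j$.

- Replace $\hat f_i$ by the closest member of its list from Lemma 3, or by 1 if that list is empty.
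- Replace $\bar f_{N_{i-1}}$ by the average of $f_V$ over $l$ independent draws of $V$ from the corresponding posterior, where $l$ is fixed.

Given the coarse stimuli, the positions in the lists have entropy $o(N)$. The posterior draws are independent given the data. Compare each with a draw from the posterior given only the corresponding coarse stimuli. The expected divergence is a conditional mutual information between $V_*$ and rows of $W$, which is at most $CN\sqrt\tau$ by (8). Hence $\phi_j'$ satisfies (15), and Proposition 3 applies to it.

Since $\chi'$ is bounded and 1-Lipschitz, $\mathbb E\|\phi_j-\phi_j'\|_1\le mM/\sqrt l+o(1)$. Furthermore,

$$|\langle\hat f_j-f_*,\phi_j-\phi_j'\rangle|\le(H+M)\|\phi_j-\phi_j'\|_1+2\int_{\hat f_j>H}\hat f_j\,dP.$$

Let $N\to\infty$, then $l\to\infty$, and then $H\to\infty$. By (16), this proves (17).

Next use the inequality

$$\chi(x+d)\le\chi(x)+\chi'(x)\,d+\min\Big(2|d|,\frac{d^2}{2\sqrt m}\Big).$$

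Take $H=m^{1/4}$, which exceeds both $M$ and $\lambda^{-2K}$ when $m\ge m_0$. Where $\hat f_j\le H$ we have $|d_j|\le H$, and elsewhere $|d_j|\le\hat f_j$. Also, $\|d_j\|_1\le2$. Integrating the inequality and summing over $j$, we obtain from (16) and (17)

$$\frac1m\mathbb E\|G_m\|_1\le\frac1{\sqrt m}+C\lambda+\frac H{\sqrt m}+\frac C{\ln(H\lambda^K)}+o(1)\le\frac C{\ln m}+o(1).$$

This is (5).

Let $\bar f=\frac1m\sum_{j<m}\bar f_{N_j}$. By convexity, and because additional spikes cannot increase the Bayes error,

$$\mathbb E\|\bar f-f_*\|_2^2\le\operatorname{mmse}_{N_0}(f_*).$$

Replacing $\bar f$ by $[\hat f_{\rm av}]$ adds at most $2M\|\hat f_{\rm av}-\bar f\|_1$ to the squared error. This proves (6).

Since $\beta$ is linear, $\beta(\bar f)$ likewise has mean-square error at most $\operatorname{mmse}_{N_0}(\beta(f_*))$. By the Cauchy–Schwarz inequality,

$$\sigma^2|\beta(\hat f_{\rm av})-\beta(\bar f)|^2\le\|\hat f_{\rm av}-\bar f\|_1\ \sup_{|u|=1}\int(\hat f_{\rm av}+\bar f)(u\cdot\xi)^2dP.$$

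Lemma 1(a) gives $\int\hat f\,(u\cdot\xi)^2dP\le1+\int\hat f\ell^2dP$ for each fit. So w.h.p. the supremum is bounded by a variable of mean at most $C$. A second application of Cauchy–Schwarz, together with (5), yields

$$\mathbb E\big|[\beta(\hat f_{\rm av})]-\beta(\bar f)\big|\le\frac C{\sqrt{\ln m}}+o(1).$$

Both vectors and $\beta(f_*)$ lie in a bounded ball, so (7) follows. ∎

## 5 Conclusions

We have analyzed information maximization when the number of spikes is proportional to the stimulus dimension and larger than it. The stimuli were arbitrary bounded signals with added white noise. With fine bins, the maximum of the objective is determined by the Bayesian evidence and by the volume of a zonotope. The errors of successive fits are nearly orthogonal, and their average approaches the Bayes estimator.

In this setting the question left open in [1] has a negative answer, once fits are averaged. Take any other divergence, regularizer or estimation method, and give it the true nonlinearity and a fraction $1-\varepsilon$ of the spikes. Asymptotically, it cannot reduce the mean-square error of the predicted firing rate by more than $O(1/\ln m)$.

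The result has several limits. It concerns global maxima, which may be hard to compute. The stimulus distribution is assumed known and must contain white noise. The error is averaged over dimensions drawn uniformly from $\Theta$, and the convergence in $m$ that we prove is slow. Our fits use nested subsets and different bin widths, so the fourfold jackknife of [1] is not itself covered. We also do not show that information is the only objective with this property.

## References

[1] T. O. Sharpee. Comparison of objective functions for estimating linear-nonlinear models. *Advances in Neural Information Processing Systems* 20, 2007. arXiv:0801.0311.

[2] L. Paninski. Convergence properties of three spike-triggered analysis techniques. *Network: Comput. Neural Syst.*, 14:437–464, 2003.

[3] T. Sharpee, N. C. Rust, and W. Bialek. Analyzing neural responses to natural signals: maximally informative dimensions. *Neural Computation*, 16:223–250, 2004.

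[4] R. S. Williamson, M. Sahani, and J. W. Pillow. The equivalence of information-theoretic and likelihood-based methods for neural dimensionality reduction. *PLoS Comput. Biol.*, 11:e1004141, 2015.

[5] J. B. Kinney, G. Tkačik, and C. G. Callan. Precise physical models of protein–DNA interaction from high-throughput data. *PNAS*, 104:501–506, 2007.

[6] D. Bean, P. J. Bickel, N. El Karoui, and B. Yu. Optimal M-estimation in high-dimensional regression. *PNAS*, 110:14563–14568, 2013.

[7] M. Advani and S. Ganguli. An equivalence between high dimensional Bayes optimal inference and M-estimation. *Advances in Neural Information Processing Systems* 29, 2016.

[8] J. Barbier, F. Krzakala, N. Macris, L. Miolane, and L. Zdeborová. Optimal errors and phase transitions in high-dimensional generalized linear models. *PNAS*, 116:5451–5460, 2019.

[9] P. J. Bickel, G. Kur, and B. Nadler. Projection pursuit in high dimensions. *PNAS*, 115:9151–9156, 2018.

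[10] A. Montanari and K. Zhou. Replica symmetry breaking and algorithmic thresholds in empirical risk minimization under multi-index model. arXiv:2606.28573, 2026.

[11] B. Huang, M. Sellke, and N. Sun. Algorithmic threshold for high-dimensional projection pursuit I: general theory. arXiv:2608.29416, 2026.

[12] D. L. Donoho. The Kolmogorov sampler. Technical report, Department of Statistics, Stanford University, 2002.

[13] S. Ermon, C. P. Gomes, A. Sabharwal, and B. Selman. Taming the curse of dimensionality: discrete integration by hashing and optimization. *Proc. International Conference on Machine Learning*, 2013.

[14] Y. Yang and A. Barron. Information-theoretic determination of minimax rates of convergence. *Ann. Statist.*, 27:1564–1599, 1999.

[15] M. Kneser. Über den Rand von Parallelkörpern. *Math. Nachr.*, 5:241–251, 1951.

[16] W. Härdle and T. M. Stoker. Investigating smooth multiple regression by the method of average derivatives. *J. Amer. Statist. Assoc.*, 84:986–995, 1989.

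[17] W. Jiang and C.-H. Zhang. General maximum likelihood empirical Bayes estimation of normal means. *Ann. Statist.*, 37:1647–1684, 2009.

[18] P. McMullen. Volumes of projections of unit cubes. *Bull. London Math. Soc.*, 16:278–280, 1984.

[19] C. McDiarmid. On the method of bounded differences. In *Surveys in Combinatorics*, pp. 148–188. Cambridge University Press, 1989.
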